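# On M-stationarity at prescribed lower-level multipliers in MPECs

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J53, 90C30, 90C33, 90C46.

*Key words and phrases.* Mathematical programs with equilibrium constraints, M-stationarity, nonunique multipliers, calmness, critical cone.

**Abstract.** If the lower-level multiplier of a mathematical program with equilibrium constraints (MPEC) is not unique, the explicit M-stationarity conditions may hold with some multipliers and fail with others. We ask which multipliers can be prescribed in advance. The lower-level set is independent of the control and is given by $C^2$ inequalities satisfying the metric subregularity constraint qualification. We fix the lower-level data and consider all MPECs with a calm perturbation mapping and a convex tangent cone to the control set. For a compact convex set $S$ of multipliers, we give a point-based condition that is necessary and sufficient for all these MPECs to be M-stationary, at their local solutions, with a multiplier from $S$. In particular, every multiplier can be prescribed if and only if the weighted constraint Hessians have a greatest element as bilinear forms on the critical cone. This is strictly weaker than the rank conditions used so far. For convex control sets, calmness can then be replaced by an algebraic test at one multiplier. For arbitrary closed control sets we give a sufficient condition.

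## 1 Introduction

Since the work of Ye and Ye [15], calmness has been a standard assumption in the derivation of M-stationarity conditions for *mathematical programs with equilibrium constraints* (MPECs). We study the program

$$
\underset{x,y}{\text{minimize}}\ \varphi(x,y)\quad\text{subject to}\quad 0\in F(x,y)+\hat N_\Gamma(y),\quad x\in\omega. \tag{1}
$$

Here $\varphi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ are of class $C^1$, the set $\omega$ is closed, and $\Gamma=\{y\mid q(y)\le0\}$ with $q:\mathbb R^m\to\mathbb R^s$ of class $C^2$. Explicit optimality conditions usually come from the *enhanced* MPEC

$$
\underset{x,y,\lambda}{\text{minimize}}\ \varphi(x,y)\quad\text{subject to}\quad F(x,y)+\nabla q(y)^\top\lambda=0,\quad q(y)\in N_{\mathbb R^s_+}(\lambda),\quad x\in\omega. \tag{2}
$$

Let $(\bar x,\bar y)$ be a local solution of (1). After discarding inactive constraints, we have $q(\bar y)=0$. With $\bar y^*:=-F(\bar x,\bar y)$, problem (2) offers one system of M-stationarity conditions for each element of

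$$
\Lambda:=\{\lambda\in\mathbb R^s_+\mid \nabla q(\bar y)^\top\lambda=\bar y^*\}.
$$

One therefore needs to know which of these systems are necessary for optimality.

Adam, Henrion and Outrata [1, Theorem 4.3] treated this question under the Mangasarian–Fromovitz constraint qualification (MFCQ) for $\Gamma$. If the perturbation mapping of (1) is calm, they obtain stationarity with some multiplier under the constant rank qualification (CRCQ). They obtain it with all multipliers if $q$ is affine or satisfies the full rank qualification (FRCQ).

Later work replaces MFCQ by the metric subregularity constraint qualification (MSCQ). It uses the weighted Hessians, the critical cone and the directional multiplier sets,

$$
Q(\lambda):=\sum_{i=1}^s\lambda_i\nabla^2q_i(\bar y),\qquad K:=\{d\mid\nabla q(\bar y)d\le0,\ \langle\bar y^*,d\rangle=0\},\qquad \Lambda(d):=\operatorname*{argmax}_{\mu\in\Lambda}\langle d,Q(\mu)d\rangle .
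$$

Gfrerer [4, Section 5] assumes that $\Lambda(d)$ is the same set for all nonzero $d\in K$, which is weaker than CRCQ. He derives optimality conditions with any element of that set. Gfrerer and Ye [7] assume 2-nondegeneracy instead. Their conditions involve a critical direction and an associated multiplier, neither of which is known beforehand.

All these results give sufficient conditions. Our aim is an exact one. For a nonempty compact convex set $S\subset\Lambda$, consider the inequality

$$
\max_{\mu\in\Lambda(d)}\langle z,Q(\mu)d\rangle\ \ge\ \min_{\lambda\in S}\langle z,Q(\lambda)d\rangle\qquad\text{for all }d,z\in K. \tag{C$_S$}
$$

Fix lower-level data $(q,\bar y,\bar y^*)$ satisfying MSCQ, and consider all MPECs with these data, a calm perturbation mapping and a convex tangent cone $T_\omega(\bar x)$. We prove that all of them are M-stationary with a multiplier from $S$ if and only if (C$_S$) holds. We deduce that all of them are M-stationary with every multiplier if and only if

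$$
\text{there is }\mu^*\in\Lambda\text{ with }\langle z,Q(\mu^*)d\rangle\ge\langle z,Q(\lambda)d\rangle\quad\text{for all }\lambda\in\Lambda,\ d,z\in K. \tag{G}
$$

Condition (G) allows $\Lambda(d)$ to vary with $d$. It also covers multipliers at which (2) violates even the Guignard qualification for complementarity constraints (Example 5.1).

Section 2 fixes the setting and collects the tools. Section 3 proves that (C$_S$) is sufficient and necessary. Section 4 evaluates this condition and assembles the main Theorem 4.3. Section 5 applies it to equilibria with worst-case costs.

We write $\mathbb B$ for the closed Euclidean unit ball, $\Pi_C$ for the projection onto $C$, and $C^\circ$ for the polar cone. We put $V:=\operatorname{span}K$. Derivatives without an argument are taken at the reference point, and $A:=\nabla_xF$, $B:=\nabla_yF$.

## 2 Problem setting and preliminaries

### 2.1 Background from variational analysis

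The tangent cone $T_C$, the regular normal cone $\hat N_C=T_C^\circ$, the limiting normal cone $N_C$ and the Aubin property are understood as in [14]. A multifunction $\Phi$ is *calm* at $(0,\bar a)\in\operatorname{gph}\Phi$ if, for some $L$, one has $\operatorname{dist}(a,\Phi(0))\le L\|p\|$ for all $(p,a)\in\operatorname{gph}\Phi$ near $(0,\bar a)$.

**Definition 2.1** *MSCQ holds at $\bar y$ if there is $\kappa$ such that $\operatorname{dist}(y,\Gamma)\le\kappa\operatorname{dist}(q(y),\mathbb R^s_-)$ for all $y$ near $\bar y$. CRCQ holds at $\bar y$ if each subfamily of the gradients $\nabla q_i(y)$ has constant rank near $\bar y$.*

Both MFCQ and CRCQ imply MSCQ; for the latter see [11]. CRCQ holds under FRCQ and for affine $q$.

Throughout the paper we assume MSCQ at $\bar y$ and $\bar y^*\in\hat N_\Gamma(\bar y)$. Put
$$\mathcal T:=T_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*).$$

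**Theorem 2.1** ([6, Theorems 3 and 4], [5, Proposition 4.3])

1. *There is $\kappa$ such that, for $y\in\Gamma$ near $\bar y$, each $y^*\in\hat N_\Gamma(y)$ equals $\nabla q(y)^\top\lambda$ for some $\lambda\ge0$ with $\langle\lambda,q(y)\rangle=0$ and $\|\lambda\|\le\kappa\|y^*\|$.*
2. *$\Lambda(d)\ne\emptyset$ for all $d\in K$.*
3. *One has*
$$
\mathcal T=\{(d,Q(\mu)d+\xi)\mid d\in K,\ \mu\in\Lambda(d),\ \xi\in N_K(d)\}, \tag{3}
$$
*and this remains true if $\mu$ is restricted to a sufficiently large ball $\beta\mathbb B$.*

We choose $\beta$ so large that $\Lambda_0:=\Lambda\cap\beta\mathbb B$ also contains all vertices of $\Lambda$, and we set $C_0:=\max_{\mu\in\Lambda_0}\|Q(\mu)\|$.

The next notion goes back to Boltyanskii [3].

**Definition 2.2** *The cone $T_\omega(\bar x)$ is a* tent *if it is convex and, for some $\varepsilon>0$, there is a continuous map $\pi:T_\omega(\bar x)\cap\varepsilon\mathbb B\to\omega$ with $\pi(u)=\bar x+u+o(\|u\|)$.*

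For convex $\omega$ this always holds, with $\pi(u)=\Pi_\omega(\bar x+u)$.

### 2.2 Problem setting

The data $(q,\bar y,\bar y^*)$ are fixed from now on. An *instance* is a choice of $n,\varphi,F,\omega,\bar x$ such that $F(\bar x,\bar y)=-\bar y^*$ and $(\bar x,\bar y)$ is a local solution of (1). Its perturbation mappings are

$$
\begin{aligned}
M(p)&:=\{(x,y)\mid x\in\omega,\ p\in F(x,y)+\hat N_\Gamma(y)\},\\
\tilde M(p_1,p_2)&:=\{(x,y,\lambda)\mid x\in\omega,\ p_1=F(x,y)+\nabla q(y)^\top\lambda,\ q(y)+p_2\in N_{\mathbb R^s_+}(\lambda)\}.
\end{aligned}
$$

Calmness of $M$ refers to the point $(0,\bar x,\bar y)$. Calmness of $\tilde M$ *at $\lambda$* refers to $(0,0,\bar x,\bar y,\lambda)$.

An instance is *M-stationary with $\lambda\in\Lambda$* if the system

$$
\begin{aligned}
&0\in\alpha\nabla_x\varphi+A^\top v+N_\omega(\bar x), &&&&\text{(4a)}\\
&0=\alpha\nabla_y\varphi+(B+Q(\lambda))^\top v-\nabla q^\top w, &&&&\text{(4b)}\\
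&\nabla q_iv=0 &&\text{if }\lambda_i>0, &&\text{(4c)}\\
&w_i\le0\le\nabla q_iv\quad\text{or}\quad w_i\,\nabla q_iv=0\qquad &&\text{if }\lambda_i=0 &&\text{(4d)}
\end{aligned}
$$

has a solution $(v,w)$ for $\alpha=1$. This is system (9) of [1].

We say that $\mathrm{QC}(\lambda)$ holds if every solution of (4) with $\alpha=0$ has $v=0$. This is the qualification condition (42) of [1]. The weaker condition $\mathrm{QC}_K(\lambda)$ requires $v=0$ only for solutions with $-v\in K$.

The statements to be improved are the following.

**Theorem 2.2** ([1, Theorem 4.3, statements 1–3]) *Consider an instance, and let MFCQ hold at $\bar y$.*

1. *Under CRCQ, it is M-stationary with each $\lambda\in\Lambda$ satisfying $\mathrm{QC}(\lambda)$.*
2. *Under CRCQ and calmness of $M$, it is M-stationary with some $\lambda\in\Lambda$.*
3. *If $M$ is calm and either FRCQ holds or $q$ is affine, it is M-stationary with all $\lambda\in\Lambda$.*

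### 2.3 Auxiliary results

For $d,z\in K$ define

$$
h(d):=\tfrac12\max_{\mu\in\Lambda}\langle d,Q(\mu)d\rangle,\qquad b(d,z):=\sup_{\mu\in\Lambda(d)}\langle z,Q(\mu)d\rangle .
$$

**Lemma 2.1** *The function $h$ is continuous on $K$. The supremum defining $b(d,z)$ is attained at a vertex of $\Lambda$ and equals the directional derivative $h'(d;z)$. The function $b$ is continuous in $z$, upper semicontinuous in $d$, and positively homogeneous in each variable.*

*Proof.* The polyhedron $\Lambda$ contains no line. By Theorem 2.1, $h$ is therefore the maximum of the finitely many quadratic forms belonging to its vertices. Hence $h$ is continuous, and $h'(d;z)$ is the maximum of $\langle z,Q(\mu)d\rangle$ over the vertices lying in $\Lambda(d)$.

For any $\mu\in\Lambda(d)$ and $t\ge0$ we have $2h(d+tz)\ge\langle d+tz,Q(\mu)(d+tz)\rangle$, with equality at $t=0$. Thus $h'(d;z)\ge\langle z,Q(\mu)d\rangle$, and so $b(d,z)=h'(d;z)$. The remaining claims follow from the vertex formula, since a vertex outside $\Lambda(d)$ stays outside $\Lambda(d')$ for $d'\in K$ near $d$. □

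The next lemma realizes all tangent directions by one continuous map. The construction is the Minty-type parametrization familiar from prox-regularity [12].

**Lemma 2.2** *There is a continuous map $\rho$ from a neighborhood of $0\in\mathbb R^{2m}$ into $\operatorname{gph}\hat N_\Gamma$ such that $\rho(\zeta)=(\bar y,\bar y^*)+\zeta+o(\|\zeta\|)$ for $\zeta\in\mathcal T$.*

*Proof.* Statement 1 of Theorem 2.1 and Taylor's formula give $c,\delta>0$ with $c\delta\le\frac12$ such that

$$
\langle y^*,y'-y\rangle\le c\|y^*\|\,\|y'-y\|^2\qquad\text{for }y,y'\in\Gamma\cap(\bar y+\delta\mathbb B),\ y^*\in\hat N_\Gamma(y).
$$

For $j=1,2$, suppose that $y_j\in\Gamma\cap(\bar y+\delta\mathbb B)$ and $p_j-y_j\in\hat N_\Gamma(y_j)\cap\frac\delta2\mathbb B$. Adding the two resulting inequalities yields

$$
\|y_1-y_2\|^2-\langle p_1-p_2,y_1-y_2\rangle\le\tfrac12\|y_1-y_2\|^2,
$$

so $\|y_1-y_2\|\le2\|p_1-p_2\|$. Consequently $\Pi_\Gamma$ is single-valued and Lipschitz on $\bar y+\frac\delta2\mathbb B$, and $\Pi_\Gamma(\bar y+\sigma\bar y^*)=\bar y$ whenever $\sigma>0$ and $\sigma\|\bar y^*\|<\delta/2$.

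Fix such a $\sigma$ with $\sigma C_0<1$, and put

$$
\rho(d,d^*):=\big(\Pi_\Gamma(p),\ \sigma^{-1}(p-\Pi_\Gamma(p))\big),\qquad p:=\bar y+d+\sigma(\bar y^*+d^*).
$$

This map is Lipschitz near $0$, takes values in $\operatorname{gph}\hat N_\Gamma$, and satisfies $\rho(0)=(\bar y,\bar y^*)$.

Suppose that the asserted expansion fails. Then there are $t_k\downarrow0$ and unit vectors $\zeta_k\in\mathcal T$ such that

$$
\zeta_k\to(d_1,d_1^*),\qquad t_k^{-1}\big(\rho(t_k\zeta_k)-\rho(0)\big)\to(d_2,d_2^*)\ne(d_1,d_1^*).
$$

Both limits belong to $\mathcal T$, and $d_1+\sigma d_1^*=d_2+\sigma d_2^*$ by construction. Representing $d_1^*$ by (3) with $\mu\in\Lambda_0$, we obtain

$$
h(d_2)\ge\tfrac12\langle d_2,Q(\mu)d_2\rangle\ge h(d_1)+\langle d_1^*,d_2-d_1\rangle-\tfrac{C_0}2\|d_2-d_1\|^2 .
$$

Adding the same estimate with the indices exchanged gives

$$
-C_0\|d_1-d_2\|^2\le\langle d_1^*-d_2^*,d_1-d_2\rangle=-\sigma^{-1}\|d_1-d_2\|^2 .
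$$

Hence $d_1=d_2$ and $d_1^*=d_2^*$, a contradiction. □

For $\lambda\in\Lambda$ put $\mathcal T_\lambda:=\{(d,Q(\lambda)d+\xi)\mid d\in K,\ \xi\in N_K(d)\}$ and

$$
\mathcal C_\lambda:=\{(c,\eta)\in\mathbb R^{2s}\mid c_i=0\text{ if }\lambda_i>0;\ \ c_i\le0\le\eta_i,\ c_i\eta_i=0\text{ if }\lambda_i=0\}.
$$

Since $K=\{d\mid\nabla q\,d\le0,\ \nabla q_id=0\text{ if }\lambda_i>0\}$, we have

$$
\operatorname{gph}N_K=\{(d,\nabla q^\top\eta)\mid(\nabla q\,d,\eta)\in\mathcal C_\lambda\}. \tag{5}
$$

**Lemma 2.3** *Consider an instance. If $M$ is calm, there is $\ell>0$ such that*

$$
\langle\nabla\varphi,(u,d)\rangle+\ell\|Au+Bd+d^*\|\ge0 \tag{6}
$$

*for all $u\in T_\omega(\bar x)$ and $(d,d^*)\in\mathcal T$. If $\tilde M$ is calm at $\lambda\in\Lambda$, the same holds with $\mathcal T_\lambda$ in place of $\mathcal T$.*

*Proof.* Calmness of $M$, local optimality and the local Lipschitz continuity of $\varphi$ give $\ell>0$ with $\varphi(x,y)+\ell\|p\|\ge\varphi(\bar x,\bar y)$ for all $(p,x,y)\in\operatorname{gph}M$ near $(0,\bar x,\bar y)$. Take $x_k=\bar x+t_ku+o(t_k)\in\omega$ with $t_k\downarrow0$, and put $(y_k,y_k^*):=\rho(t_kd,t_kd^*)$. Then $(x_k,y_k)\in M(p_k)$ for

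$$
p_k:=F(x_k,y_k)+y_k^*=t_k(Au+Bd+d^*)+o(t_k),
$$

and (6) follows in the limit.

In the second case, the analogous penalty inequality holds on $\operatorname{gph}\tilde M$, because feasible points of (2) project to feasible points of (1). Write $d^*=Q(\lambda)d+\nabla q^\top\eta$ according to (5). For large $k$ we have $t_k\nabla q\,d\in N_{\mathbb R^s_+}(\lambda+t_k\eta)$. Therefore

$$
(x_k,\bar y+t_kd,\lambda+t_k\eta)\in\tilde M\big(t_k(Au+Bd+d^*)+o(t_k),\ o(t_k)\big),
$$

and we conclude as before. □

For $z\in K$, let $K_z:=\{d\mid\nabla q\,d\le0,\ \nabla q_id=0\text{ if }\nabla q_iz=0\}$. This is the smallest face of $K$ containing $z$.

**Lemma 2.4** *Let $z\in K$, $v=-z$, $\alpha\ge0$ and $\lambda\in\Lambda$. Then (4b)–(4d) hold for some $w$ if and only if*

$$
\alpha\langle\nabla_y\varphi,d\rangle-\langle z,(B+Q(\lambda))d\rangle\ge0\qquad\text{for all }d\in K_z. \tag{7}
$$

*Proof.* Since $z\in K$, condition (4c) holds and $\nabla q\,v\ge0$. Thus (4d) says exactly that $w_i\le0$ whenever $\nabla q_iz<0$. The claim is now Farkas' lemma. □

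## 3 Relations between M-stationarity and the constraint Hessians

In this section $S\subset\Lambda$ is nonempty, compact and convex.

### 3.1 Stationarity under (C$_S$)

We shall construct solutions of (4) with $-v\in K$. For a fixed complementarity system, sign refinements of this kind are known from Benko and Gfrerer [2] and from Harder [8], whose proof is topological. Here no qualification for (2) is available, and the multipliers describing $\mathcal T$ need not belong to $S$. We therefore select both kinds of lower-level multipliers, together with $v$, by a single fixed point argument.

Consider an instance for which $U:=T_\omega(\bar x)$ is convex. For $z\in K$ put

$$
D(z):=\{d\in K\mid z-d\in K,\ \|d\|_\infty\le1\}.
$$

This set contains $0$ and generates the cone $K_z$. The graph of $D$ is a convex polyhedron, so $D$ is Lipschitz continuous on $K$ by Hoffman's lemma. Hence the function

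$$
\theta(\alpha,z,\lambda):=\min_{u\in U\cap\mathbb B,\ d\in D(z)}\big\{\alpha\langle\nabla\varphi,(u,d)\rangle-\langle z,Au+Bd+Q(\lambda)d\rangle\big\} \tag{8}
$$

is continuous on $\mathbb R_+\times K\times S$, and the corresponding solution mapping has a closed graph.

Suppose that $\theta(\alpha,z,\lambda)\ge0$. Taking $d=0$ in (8) gives $A^\top z-\alpha\nabla_x\varphi\in U^\circ\subset N_\omega(\bar x)$, and taking $u=0$ gives (7). Thus

$$
\theta(\alpha,z,\lambda)\ge0\quad\Longrightarrow\quad\text{(4) holds with }v=-z\text{ and some }w. \tag{9}
$$

**Lemma 3.1** *Let $U$ be convex and let (C$_S$) hold. Then there is $R>0$ with the following property. For all continuous maps*
$$\alpha:K\cap\mathbb B\to\mathbb R_+,\qquad E:(U\cap\mathbb B)\times R\mathbb B\to\mathbb B\subset\mathbb R^m$$
*there exist $u\in U\cap\mathbb B$, $(d,d^*)\in\mathcal T\cap R\mathbb B$, $z\in K\cap\mathbb B$ and $\lambda\in S$ such that the vector $r:=Au+Bd+d^*+E(u,d,d^*)$ satisfies*

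$$
\theta(\alpha(z),z,\lambda)\ge\alpha(z)\langle\nabla\varphi,(u,d)\rangle+\|r\|-\|E(u,d,d^*)\|. \tag{10}
$$

*Moreover, $\|z\|=1$ if $r\ne0$.*

*Proof.* Consider the compact convex set

$$
X:=(U\cap\mathbb B)\times(K\cap[-1,1]^m)\times(K\cap\mathbb B)\times S\times\Lambda_0\times\mathbb B .
$$

With a point $(u,d,z,\lambda,\mu,\epsilon)\in X$ we associate the continuous quantities

$$
e:=Au+Bd+Q(\mu)d+\epsilon,\qquad\xi:=\Pi_{K^\circ}(-e),\qquad d^*:=Q(\mu)d+\xi .
$$

Let $R$ bound $\|(d,d^*)\|$ on $X$. It does not depend on $\alpha$ or $E$. Assign to this point the set of all $(u^+,d^+,z^+,\lambda^+,\mu^+,\epsilon^+)\in X$ such that

1. $(u^+,d^+)$ attains the minimum $\theta(\alpha(z),z,\lambda)$;
2. $z^+$ maximizes $\langle\cdot,-e\rangle$ over $K\cap\mathbb B$;
3. $\lambda^+$ minimizes $\langle z,Q(\cdot)d\rangle$ over $S$;
4. $\langle d,Q(\mu^+)d\rangle=2h(d)$ and $\langle z,Q(\mu^+)d\rangle\ge\min_{\lambda'\in S}\langle z,Q(\lambda')d\rangle$;
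5. $\epsilon^+=E(u,d,d^*)$.

Requirement 4 can be met in $\Lambda_0$, by (C$_S$) and Lemma 2.1. The multifunction so defined has nonempty convex values and a closed graph. By Kakutani's theorem [10] it has a fixed point $(u,d,z,\lambda,\mu,\epsilon)$.

At this point, Moreau's decomposition gives $r=e+\xi=-\Pi_K(-e)$ and $\langle r,\xi\rangle=0$. For $z'\in K\cap\mathbb B$ we have

$$
\langle z',-e\rangle=\langle z',-r\rangle+\langle z',\xi\rangle\le\|r\|.
$$

Equality holds for $z'=-r/\|r\|$ if $r\neq0$, and for $z'=0$ otherwise. By requirement 2, therefore,

$$
\langle z,-e\rangle=\|r\|,\qquad\langle z,\xi\rangle=0,\qquad\|z\|=1\ \text{ if }r\ne0 .
$$

By requirement 1, both $d$ and $z-d$ lie in $K$. Since $\xi\in K^\circ$ and $\langle z,\xi\rangle=0$, this forces $\langle d,\xi\rangle=0$, that is, $\xi\in N_K(d)$. Requirement 4 gives $\mu\in\Lambda(d)$, so $(d,d^*)\in\mathcal T$ by (3).

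Finally, requirements 3 and 4 give $\langle z,Q(\lambda)d\rangle\le\langle z,Q(\mu)d\rangle$. Together with requirement 1, this yields

$$
\theta(\alpha(z),z,\lambda)\ge\alpha(z)\langle\nabla\varphi,(u,d)\rangle-\langle z,e-\epsilon\rangle\ge\alpha(z)\langle\nabla\varphi,(u,d)\rangle+\|r\|-\|\epsilon\|. \qquad\square
$$

**Proposition 3.1** *Let (C$_S$) hold, and consider an instance with $T_\omega(\bar x)$ convex and $M$ calm. Then, for some $\lambda\in S$, system (4) has a solution with $\alpha=1$ and $-v\in K$.*

*Proof.* Take $\ell$ from Lemma 2.3 and apply Lemma 3.1 with $\alpha\equiv1/\ell$ and $E\equiv0$. By (6), the right-hand side of (10) is nonnegative. Now use (9) and multiply $(\alpha,v,w)$ by $\ell$. □

Without calmness, we obtain conditions of Fritz John type in which $(\alpha,v)$ is nonzero.

**Proposition 3.2** *Let (C$_S$) hold, and consider an instance for which $T_\omega(\bar x)$ is a tent. Then, for some $\lambda\in S$, system (4) has a solution with $\alpha\ge0$, $-v\in K$ and $\alpha+\|v\|=1$.*

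*Proof.* For small $t>0$ and $(u,d,d^*)\in(U\cap\mathbb B)\times R\mathbb B$, put $x_t:=\pi(tu)$, $(y_t,y_t^*):=\rho(td,td^*)$ and

$$
\tilde E_t(u,d,d^*):=t^{-1}\big(F(x_t,y_t)+y_t^*\big)-Au-Bd-d^* .
$$

The map $\tilde E_t$ is continuous. By Definition 2.2 and Lemma 2.2, there are numbers $\varepsilon_t\to0$ such that, for all $u\in U\cap\mathbb B$ and $(d,d^*)\in\mathcal T\cap R\mathbb B$,

$$
\|\tilde E_t(u,d,d^*)\|\le\varepsilon_t,\qquad\big|t^{-1}(\varphi(x_t,y_t)-\varphi(\bar x,\bar y))-\langle\nabla\varphi,(u,d)\rangle\big|\le\varepsilon_t .
$$

Apply Lemma 3.1 with $\alpha(z):=1-\|z\|$ and $E:=\Pi_{\mathbb B}\circ\tilde E_t$. Denote the resulting $z$ and $\lambda$ by $z_t$ and $\lambda_t$. The resulting pair $(d,d^*)$ lies in $\mathcal T$, so for $\varepsilon_t\le1$ the projection has no effect there. Hence $tr=F(x_t,y_t)+y_t^*$.

If $r\ne0$, then $\alpha(z_t)=0$. If $r=0$, then $(x_t,y_t)$ is feasible for (1), and for small $t$ local optimality gives $\langle\nabla\varphi,(u,d)\rangle\ge-\varepsilon_t$. In both cases (10) yields

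$$
\theta(1-\|z_t\|,z_t,\lambda_t)\ge-2\varepsilon_t .
$$

Take a cluster point of $(z_t,\lambda_t)$ as $t\downarrow0$, and use the continuity of $\theta$ and (9). □

### 3.2 Necessity of (C$_S$)

Call an instance a *test instance* if $\varphi$ and $F$ are affine, $\omega$ is a convex polyhedral cone, $M$ has the Aubin property around $(0,\bar x,\bar y)$, and $\mathrm{QC}(\lambda)$ holds for all $\lambda\in\Lambda$. This small class already detects every violation of (C$_S$).

**Proposition 3.3** *If (C$_S$) fails, there is a test instance with a strict local solution $(\bar x,\bar y)$ that is not M-stationary with any $\lambda\in S$.*

*Proof.* *Step 1: construction.* There are $\bar d,\bar z\in K$ and $\gamma\in\mathbb R$ with

$$
b(\bar d,\bar z)<\gamma<\min_{\lambda\in S}\langle\bar z,Q(\lambda)\bar d\rangle. \tag{11}
$$

By Lemma 2.1 we may assume that $\|\bar d\|=1$ and that $\bar z$ lies in the relative interior of $K$. For $c>0$ consider the polyhedral sublinear function

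$$
\sigma_c(d):=\gamma\langle\bar d,d\rangle+c\min_{\tau\ge0}\|d-\tau\bar d\|_1 .
$$

Let $\Sigma$ be the set of unit vectors in $K$. The sets $\{d\in\Sigma\mid\sigma_c(d)>b(d,\bar z)\}$ are open in $\Sigma$, increase with $c$, and cover $\Sigma$. By compactness, one of them equals $\Sigma$. Write $\sigma$ for the corresponding function, and let $L$ be its Lipschitz constant.

By semicontinuity and homogeneity, there is $\delta>0$ such that

$$
\sigma(d)-b(d,\bar z)\ge\delta\|d\|\quad(d\in K),\qquad\bar z+\delta(V\cap\mathbb B)\subset K. \tag{12}
$$

The inclusion implies $-\langle\bar z,\xi\rangle\ge\delta\|\Pi_V\xi\|$ for all $\xi\in K^\circ$.

Put $\psi(u):=\sigma(\Pi_Vu)+\|u-\Pi_Vu\|_1$. For a large parameter $k$, define $x=(x',x_0)\in\mathbb R^m\times\mathbb R$, $\bar x:=0$, $\omega:=\operatorname{epi}\psi$ and

$$
F(x,y):=k(y-\bar y-x')-\bar y^*,\qquad\varphi(x,y):=x_0+k\langle\bar z,y-\bar y-x'\rangle .
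$$

With the compact set $P:=\partial\psi(0)$, which does not depend on $k$, we have

$$
N_\omega(0)=\{\tau(p,-1)\mid\tau\ge0,\ p\in P\}. \tag{13}
$$

*Step 2: qualification conditions.* A point of $M(p)$ can be moved into $M(p')$ by adding $(p-p')/k$ to $x'$ and a fixed multiple of $\|p-p'\|$ to $x_0$. Hence $M$ has the Aubin property. For $\alpha=0$, condition (4a) reads $(kv,0)\in N_\omega(0)$. By (13) this gives $v=0$, so $\mathrm{QC}(\lambda)$ holds for all $\lambda\in\Lambda$.

*Step 3: optimality.* Let $(u,u_0,d)$ be tangent to the feasible set at $(\bar x,\bar y)$. Then $u_0\ge\psi(u)$ and $(d,k(u-d))\in\mathcal T$. By (3), we have $d\in K$ and

$$
u=d+k^{-1}(Q(\mu)d+\xi)\quad\text{for some }\mu\in\Lambda(d)\cap\Lambda_0,\ \xi\in N_K(d).
$$

The derivative of $\varphi$ in this direction is $u_0-\langle\bar z,Q(\mu)d+\xi\rangle$. We have $\langle\bar z,Q(\mu)d\rangle\le b(d,\bar z)$ and

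$$\sigma(\Pi_Vu)\ge\sigma(d)-\tfrac Lk\big(C_0\|d\|+\|\Pi_V\xi\|\big).$$

By (12), the derivative is therefore at least

$$
\big(u_0-\psi(u)\big)+\|u-\Pi_Vu\|_1+\Big(\delta-\frac{LC_0}k\Big)\|d\|+\Big(\delta-\frac Lk\Big)\|\Pi_V\xi\| .
$$

For large $k$ both coefficients are positive. The sum then vanishes only if $d=0$, $u=\xi/k\in V\cap V^\perp$ and $u_0=0$. Thus $\varphi$ has a positive derivative along every nonzero tangent direction, and $(\bar x,\bar y)$ is a strict local solution.

*Step 4: failure of stationarity.* Suppose that (4) holds with $\alpha=1$ and $\lambda\in S$. By (4a) and (13), $v=-\bar z+p/k$ for some $p\in P$. Then (4b) becomes $\nabla q^\top w=p+Q(\lambda)v$. Since $\langle p,\bar d\rangle\le\psi(\bar d)=\gamma$, we get

$$
\sum_iw_i\,\nabla q_i\bar d\le\gamma-\langle\bar z,Q(\lambda)\bar d\rangle+k^{-1}\langle p,Q(\lambda)\bar d\rangle. \tag{14}
$$

By (11), the right-hand side is negative for large $k$, uniformly in $(p,\lambda)\in P\times S$.

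Now let $\nabla q_i\bar d<0$. Then $\lambda_i=0$. Also $\nabla q_i\bar z<0$, because $\bar z-\delta\bar d\in K$. Hence $\nabla q_iv>0$ for large $k$, uniformly in $p\in P$, and (4d) gives $w_i\le0$. The left-hand side of (14) is thus nonnegative, a contradiction. □

Step 4 uses (4d) only through the inequality $w_i\nabla q_iv\le0$. So this instance is not even C-stationary with a multiplier from $S$.

### 3.3 Arbitrary closed control sets

No assumption on $\omega$ is needed under the stronger condition

$$
\Lambda(d)=\Lambda\quad\text{for all }d\in K. \tag{H}
$$

Under (H) the quadratic forms of all $Q(\lambda)$, $\lambda\in\Lambda$, agree on $K$ and hence on $V$. By polarization the bilinear forms agree on $V\times V$, so (H) implies (G).

It is known that CRCQ implies (H), cf. [4, 5]. Indeed, let $d\in K$ and $J:=\{i\mid\nabla q_id=0\}$. The constant rank theorem gives a $C^2$ curve with $y(0)=\bar y$, $y'(0)=d$ and $q_i(y(t))=0$ for $i\in J$. Each $\lambda\in\Lambda$ is supported in $J$. Differentiating $\langle\lambda,q(y(t))\rangle=0$ twice gives $\langle d,Q(\lambda)d\rangle=-\langle\bar y^*,y''(0)\rangle$, which does not depend on $\lambda$.

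The following proposition adapts the linearization argument of [4] to an abstract set $\omega$.

**Proposition 3.4** *Let (H) hold, and consider an instance for which $M$ is calm or $\tilde M$ is calm at one multiplier. Then it is M-stationary with all $\lambda\in\Lambda$.*

*Proof.* For $d\in K$ and $\lambda,\mu\in\Lambda$ we have $(Q(\mu)-Q(\lambda))d\in V^\perp$, and $N_K(d)+V^\perp=N_K(d)$. Hence $\mathcal T_\lambda=\mathcal T$ for all $\lambda\in\Lambda$.

Fix any $\lambda\in\Lambda$. By Lemma 2.3 and (5), the origin minimizes

$$
\langle\nabla\varphi,(u,d)\rangle+\ell\|Au+(B+Q(\lambda))d+\nabla q^\top\eta\|
$$

subject to $u\in T_\omega(\bar x)$ and $(\nabla q\,d,\eta)\in\mathcal C_\lambda$. The perturbation mapping of the last constraint is polyhedral and therefore calm [13]. So the limiting normals to this constraint set at the origin have the form $(\nabla q^\top c^*,\eta^*)$ with $(c^*,\eta^*)\in N_{\mathcal C_\lambda}(0)$, see [9, Theorem 4.1]. Moreover, $N_{T_\omega(\bar x)}(0)\subset N_\omega(\bar x)$ by [14, Proposition 6.27].

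Fermat's rule now gives $v\in\ell\mathbb B$ and $w$ satisfying (4a) and (4b) with $\alpha=1$, together with $(-w,-\nabla q\,v)\in N_{\mathcal C_\lambda}(0)$. The last relation is (4c)–(4d). □

## 4 Main results

We first evaluate (C$_S$) for one multiplier, and then for all multipliers at once. Define the gap function

$$
g_\lambda(d):=\max_{\mu\in\Lambda}\langle d,(Q(\mu)-Q(\lambda))d\rangle,\qquad d\in K .
$$

**Theorem 4.1** *For $\lambda\in\Lambda$, condition (C$_{\{\lambda\}}$) holds if and only if*

$$
g_\lambda(d+z)\ge g_\lambda(d)\quad\text{for all }d,z\in K. \tag{15}
$$

*Proof.* By Lemma 2.1, the function $t\mapsto g_\lambda(d+tz)$ is continuous on $\mathbb R_+$, with right derivative

$$2b(d+tz,z)-2\langle z,Q(\lambda)(d+tz)\rangle.$$

It is nondecreasing if and only if this derivative is nonnegative everywhere. □

**Theorem 4.2** *Condition (C$_{\{\lambda\}}$) holds for all $\lambda\in\Lambda$ if and only if (G) holds.*

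*Proof.* Assume (G). Taking $z=d$ shows that $\mu^*\in\Lambda(d)$ for all $d\in K$. Hence $b(d,z)\ge\langle z,Q(\mu^*)d\rangle\ge\langle z,Q(\lambda)d\rangle$.

Conversely, assume (C$_{\{\lambda\}}$) for all $\lambda\in\Lambda$. For a vertex $\mu$ of $\Lambda$, let $O_\mu$ be the interior, relative to $V$, of the closed set $\{d\in K\mid\mu\in\Lambda(d)\}$. These finitely many closed sets cover $K$, so the union of the $O_\mu$ is dense in $K$. By Lemma 2.1, $b(d,z)=\langle z,Q(\mu)d\rangle$ for $d\in O_\mu$ and $z\in K$.

For $d\in O_\mu$ and $z\in O_{\mu'}$, the symmetry of the Hessians gives

$$
\langle z,Q(\mu)d\rangle=b(d,z)\ge\langle z,Q(\mu')d\rangle=b(z,d)\ge\langle z,Q(\mu)d\rangle .
$$

Thus all vertices with $O_\mu\ne\emptyset$ induce the same bilinear form on $V$. Let $\mu^*$ be one of them. By density, $2h(d)=\langle d,Q(\mu^*)d\rangle$ on $K$. Hence $\langle z,Q(\mu^*)d\rangle=b(d,z)\ge\langle z,Q(\lambda)d\rangle$ for all $d,z\in K$ and $\lambda\in\Lambda$. □

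Condition (G) is a finite test. If $e_1,\dots,e_N$ generate $K$, it says that the linear programs $\max_{\lambda\in\Lambda}\langle e_i,Q(\lambda)e_j\rangle$, $i\le j$, have a common solution.

Call an instance *qualified for $S$* if at least one of the following holds:

* **(Q1)** $T_\omega(\bar x)$ is convex and $M$ is calm.
* **(Q2)** $T_\omega(\bar x)$ is a tent and $\mathrm{QC}_K(\lambda)$ holds for all $\lambda\in S$.

**Theorem 4.3** *Let MSCQ hold at $\bar y$, and let $\bar y^*\in\hat N_\Gamma(\bar y)$.*

1. *For a nonempty compact convex set $S\subset\Lambda$, the following are equivalent:*

   *(a) Condition (C$_S$) holds.*

   *(b) Every instance qualified for $S$ is M-stationary with some $\lambda\in S$, and one can take $-v\in K$.*

   *(c) Every test instance is M-stationary with some $\lambda\in S$.*

2. *For $S=\{\lambda\}$, these statements are equivalent to the monotonicity (15) of $g_\lambda$.*

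3. *Every test instance is M-stationary with **all** $\lambda\in\Lambda$ if and only if (G) holds. Under (G), every instance that is qualified for **one** singleton $\{\lambda^0\}\subset\Lambda$ is M-stationary with all $\lambda\in\Lambda$. Moreover, the same $v\in-K$ can be used for all of them.*

4. *Let (H) hold, as it does under CRCQ, and let $\omega$ be any closed set. If $M$ is calm, or $\tilde M$ is calm at one multiplier, then the instance is M-stationary with all $\lambda\in\Lambda$.*

We compare this theorem with the earlier results before giving the proof.

Statement 4 contains all three parts of Theorem 2.2. For the first part, recall that CRCQ and $\mathrm{QC}(\lambda)$ make $\tilde M$ calm at $\lambda$ [1, Theorem 4.2 and Corollary 3.1].

The main contribution is in statements 1–3. They need no rank condition, and their assumptions on $(q,\bar y,\bar y^*)$ cannot be weakened. The multipliers used in [4] satisfy $g_\lambda\equiv0$, whereas statement 2 shows that monotonicity of $g_\lambda$ is what matters. For such a multiplier, unsolvability of the single system (4) excludes a candidate satisfying (Q1) or (Q2). If no single multiplier satisfies (15), statement 1 tells which convex sets of multipliers must be examined. For example, (C$_S$) holds whenever $S$ meets each $\Lambda(d)$, $d\in K$.

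For control sets with a nonconvex tangent cone we do not obtain a characterization. In that wider class of calm instances, (G) is necessary and (H) is sufficient for stationarity with all multipliers. We also do not revisit the equivalence of the two formulations under linear independence, which is the fourth part of [1, Theorem 4.3].

*Proof of Theorem 4.3.* Assume (a). Under (Q1), assertion (b) is Proposition 3.1. Under (Q2), the solution given by Proposition 3.2 has $\alpha>0$, since otherwise $\|v\|=1$ would contradict $\mathrm{QC}_K(\lambda)$. Dividing by $\alpha$ gives (b). Test instances satisfy (Q1), so (b) implies (c). By Proposition 3.3, (c) implies (a).

Statement 2 is Theorem 4.1. The equivalence in statement 3 follows from statement 1 and Theorem 4.2.

Now assume (G). Since $K_z\subset K$, inequality (7) for $\mu^*$ implies (7) for every $\lambda\in\Lambda$. By Lemma 2.4, a solution of (4) at $\mu^*$ with $-v\in K$ therefore gives a solution at every $\lambda\in\Lambda$, with the same $\alpha$ and $v$.

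For $\alpha=0$, this shows that $\mathrm{QC}_K(\lambda^0)$ implies $\mathrm{QC}_K(\mu^*)$. An instance qualified for $\{\lambda^0\}$ is thus qualified for $\{\mu^*\}$. Statement 1 gives a solution at $\mu^*$ with $\alpha=1$ and $-v\in K$, and this solution carries over to all $\lambda\in\Lambda$.

Statement 4 is Proposition 3.4. □

The convexity of $S$ cannot be dropped. This can be seen from the data of [6, Example 1].

**Example 4.1** Let $\bar x=0$, $\bar y=0$, $q_i(y)=y_3+\frac12y_i^2$ for $i=1,2$, and

$$
F=(y_1-x_1,\ y_2-x_2,\ -1),\qquad\varphi=x_1+x_2-\tfrac32(y_1+y_2)-y_3,
$$
$$
\omega=\{x\mid x_1+2x_2\ge0,\ 2x_1+x_2\ge0\}.
$$

At a feasible point with multiplier $\lambda$ we have $\lambda_1+\lambda_2=1$, $x_i=(1+\lambda_i)y_i$ and $\varphi=(\lambda_1-\frac12)(y_1-y_2)-y_3$. If $y_1>y_2$ and $\lambda_2>0$, then $y_2<0$ and $|y_1|\le|y_2|$, which contradicts $x_1+2x_2\ge0$. So $y_1>y_2$ forces $\lambda_1=1$, and symmetrically $y_2>y_1$ forces $\lambda_2=1$. Hence $\varphi\ge0$, and the origin is optimal.

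System (4) gives $v_3=0$ and, for $i=1,2$, $(1+\lambda_i)v_i=\frac32\alpha$ and $v_i\le\alpha$. Thus $\mathrm{QC}(\lambda)$ holds for all $\lambda\in\Lambda$, and M-stationarity requires $\lambda=(\frac12,\frac12)$. The set $S$ consisting of the two vertices of $\Lambda$ satisfies (C$_S$), but it does not contain this multiplier. △

## 5 MPECs with structured equilibria

### 5.1 Critical subspaces

If some multiplier has only positive components, then $K$ is a subspace. For subspaces, the conditions reduce to statements about directional multipliers.

**Corollary 5.1** *Let $K$ be a subspace, and let $S\subset\Lambda$ be nonempty, compact and convex. Then (C$_S$) holds if and only if $S\cap\Lambda(d)\ne\emptyset$ for all $d\in K$. Moreover, (G) is equivalent to (H).*

*Proof.* With $z=-d$, condition (C$_S$) reads $\max_{\lambda\in S}\langle d,Q(\lambda)d\rangle\ge2h(d)$, so $S$ meets $\Lambda(d)$. Conversely, any element of $S\cap\Lambda(d)$ verifies (C$_S$) at $d$. Replacing $z$ by $-z$ turns the inequality in (G) into an equality, which gives (H). The reverse implication was shown in Section 3.3. □

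### 5.2 Equilibria with worst-case costs

Consider a follower who chooses activities $y'\in\mathbb R^{m-1}_+$ and pays the largest of the $C^2$ costs $c_1(y'),\dots,c_l(y')$. In epigraphical form,

$$
\Gamma=\{(y',y_m)\mid c_j(y')-y_m\le0\ (j=1,\dots,l),\ -y'\le0\}.
$$

We examine the degenerate situation in which $\bar y=0$, $\bar y^*=(0,-1)$, $c_j(0)=0$ and $\nabla c_j(0)=0$. Then MFCQ holds and $K=\mathbb R^{m-1}_+\times\{0\}$. The multipliers of the sign constraints vanish, so we identify $\Lambda$ with the unit simplex in $\mathbb R^l$. Put $H_j:=\nabla^2c_j(0)$.

**Corollary 5.2** *For these data, every instance satisfying (Q1) is M-stationary with all multipliers if and only if one of the matrices $H_j$ dominates all the others entrywise.*

*Proof.* Condition (G) says that some convex combination of the $H_j$ dominates each $H_j$ entrywise. Every matrix with positive weight must then equal this combination. Now apply statement 3 of Theorem 4.3. □

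In the next example, (G) holds although CRCQ and the constancy assumption of [4] both fail.

**Example 5.1** Let $m=3$ and

$$
c_1=\tfrac12(y_1^2+y_2^2),\qquad c_2=\tfrac12(y_1-y_2)^2+y_1^4+y_2^4 .
$$

The set $\Gamma$ is convex, and none of its constraints is redundant. For $\lambda=(\tau,1-\tau)$,

$$
H(\tau):=\tau H_1+(1-\tau)H_2=\begin{pmatrix}1&\tau-1\\ \tau-1&1\end{pmatrix}.
$$

So (G) holds with $\mu^*=(1,0)$. For $d\in K$ we have $\Lambda(d)=\{\mu^*\}$ if $d_1d_2>0$, and $\Lambda(d)=\Lambda$ otherwise.

Take $\omega=\mathbb R^2_+$, $\bar x=0$, $F=(-x_1,-x_2,1)$ and $\varphi=-x_1+4x_2+2y_1-3y_2$. By (3), a tangent direction $(u,d)$ of the feasible set has $d=(d',0)$ with $d'\ge0$, and

$$0\le u\in H(\tau)d'+N_{\mathbb R^2_+}(d'),\qquad\text{where }\tau=1\text{ if }d_1d_2>0.$$

This forces $u=d'$. The derivative of $\varphi$ in this direction is $d_1+d_2$, so the origin is a strict local solution.

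For $\alpha=0$ and $\lambda=\mu^*$, inequality (7) with $d=z$ gives $z=0$. Thus $\mathrm{QC}_K(\mu^*)$ holds, and Theorem 4.3 yields M-stationarity with all multipliers. Indeed, $v=(-1,0,0)$ and $w=(0,0,-1,2+\tau)$ solve (4) with $\alpha=1$.

At $\tau=0$, however, the direction $u=0$, $d=(1,1,0)$, with $\lambda$ unchanged, is feasible for the linearization of (2), and $\varphi$ has slope $-1$ along it. So (2) violates the Guignard qualification for complementarity constraints at this multiplier. By Lemma 2.3, $\tilde M$ is not calm there. △

Finally, the only multiplier that can be prescribed need not be a directional one.

**Example 5.2** Let $m=3$, $c_1=\frac12y_1^2$, $c_2=\frac12y_2^2$ and $c_3=0$. Then

$$
g_\lambda(d)=\max\{d_1^2,d_2^2\}-\lambda_1d_1^2-\lambda_2d_2^2 .
$$

If $\lambda_1>0$, this function decreases in $d_1$ on the set $0<d_1<d_2$. The case $\lambda_2>0$ is symmetric. Hence (15) holds exactly for $\lambda=(0,0,1)$.

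By Theorem 4.3, every instance satisfying (Q1) is M-stationary with this multiplier, while each other multiplier fails for some test instance. Yet $(0,0,1)$ belongs to no set $\Lambda(d)$ with $0\ne d\in K$. △

## References

[1] Adam, L., Henrion, R., Outrata, J.: On M-stationarity conditions in MPECs and the associated qualification conditions. WIAS Preprint 2215 (2016). Revised version: Math. Program. **168**, 229–259 (2018). Statements and numbering are quoted from the preprint.

[2] Benko, M., Gfrerer, H.: On estimating the regular normal cone to constraint systems and stationarity conditions. Optimization **66**, 61–92 (2017)

[3] Boltyanskii, V.G.: The method of tents in the theory of extremal problems. Russian Math. Surveys **30**(3), 1–54 (1975)

[4] Gfrerer, H.: Linearized M-stationarity conditions for general optimization problems. Set-Valued Var. Anal. **27**, 819–840 (2019)

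[5] Gfrerer, H., Mordukhovich, B.S.: Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions. SIAM J. Optim. **25**, 2081–2119 (2015)

[6] Gfrerer, H., Ye, J.J.: New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. SIAM J. Optim. **27**, 842–865 (2017)

[7] Gfrerer, H., Ye, J.J.: New sharp necessary optimality conditions for mathematical programs with equilibrium constraints. Set-Valued Var. Anal. **28**, 395–426 (2020)

[8] Harder, F.: New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623 (2021)

[9] Henrion, R., Jourani, A., Outrata, J.: On the calmness of a class of multifunctions. SIAM J. Optim. **13**, 603–618 (2002)

[10] Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. **8**, 457–459 (1941)

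[11] Minchenko, L., Stakhovski, S.: Parametric nonlinear programming problems under the relaxed constant rank condition. SIAM J. Optim. **21**, 314–332 (2011)

[12] Poliquin, R.A., Rockafellar, R.T.: Prox-regular functions in variational analysis. Trans. Amer. Math. Soc. **348**, 1805–1838 (1996)

[13] Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)

[14] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)

[15] Ye, J.J., Ye, X.Y.: Necessary optimality conditions for optimization problems with variational inequality constraints. Math. Oper. Res. **22**, 977–997 (1997)
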